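# Periodicity and Smoothness in Recurrent Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how regular a periodic activation function must be to give a recurrent neural network the power of a massively parallel computer. Gavaldà and Siegelmann showed that networks with division decide PSPACE in polynomial time if the function is infinitely differentiable on an interval and takes each of its values there only once per period. We study networks with division and rational weights.

We show that invertibility is unnecessary, and that a Hölder continuous derivative on one interval where the function is not constant suffices. A continuous derivative does not suffice, unless PSPACE equals the counting hierarchy. In fact, for a typical continuously differentiable function of period 1 (in the sense of Baire category), the decidable languages accepted in polynomial time are exactly those accepted with the square wave. This class contains $\mathrm{P}^{\#\mathrm{P}}$ and lies in a fixed level of the counting hierarchy.

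For computing fractional parts we find the exact threshold, with no unproved assumption. Consider a smoothness class, given by a concave function $b$, in which derivatives vary by $O(2^{-b(B)})$ over distances $2^{-B}$. Every nonconstant function of period 1 in the class computes $B$ bits of the fractional part on $[0,2^B]$ in time $(\log B)^{O(1)}$ if and only if $b(B)\ge B/(\log B)^{O(1)}$.

## 1 Introduction

A model of real computation may handle in one step a number with exponentially many significant digits. Its power depends on how much access it has to those digits. Arithmetic and comparisons appear to give little access. Integer division gives so much that polynomial time becomes polynomial space, by a theorem of Bertoni, Mauri, and Sabadini [2].

In a neural network this access comes from the activation function. The analog recurrent networks of Siegelmann and Sontag [11] have a fixed number of neurons, with update equations

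$$x_i(t+1)=\phi_i\big(\nu_i(x(t),u(t))\big),\qquad i=1,\dots,N. \tag{1}$$

Here $u$ is the input and $\nu_i$ is the net function. With rational weights, linear net functions, and the ramp $\sigma(x)=\min(1,\max(0,x))$, polynomial time gives the class P.

Gavaldà and Siegelmann [4] allowed polynomials and division in the net functions, and added periodic activations. They proved that the fractional part $\sigma_F$ raises the power to PSPACE. They then obtained PSPACE from every *weakly invertible* periodic function $f$, using real constants that depend on $f$ [4, Theorem 5.6]. This means that $f$ is infinitely differentiable on some interval, and that each value taken there has only one preimage per period. Their proof recovers exponentially many bits of $\sigma_F$ from $f$ by Newton's method.

One might suspect that these conditions belong only to the proof, and that any nonconstant periodic function would do. We show that most of the conditions can be removed, but that a certain amount of smoothness is essential. Throughout, networks have division and rational weights.

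In Section 3 we prove that PSPACE is reached as soon as $f$ has, at one rational point, a tangent of nonzero slope with error $O(|h|^{1+\alpha})$ for some $\alpha>0$. The period may be any positive real number.

In Section 4 we study the square wave, which is perhaps the simplest periodic discontinuity. The class SQ that it yields in polynomial time lies between $\mathrm{P}^{\#\mathrm{P}}$ and a fixed level of the counting hierarchy CH. Every nonconstant continuously differentiable function of period 1 can simulate the square wave.

Section 5 contains the two main results. The first says that a typical continuously differentiable function of period 1 can do nothing more on decidable languages: in polynomial time it accepts exactly SQ. This remains true in spaces where derivatives have modulus of continuity $O(\log^{-k}(1/\delta))$, for any fixed $k$. Thus, unless $\mathrm{PSPACE}=\mathrm{CH}$, an arbitrarily small change to the sine and its derivative can destroy its parallel power. Under the same assumption, the theorem of [4] fails for rational weights if "infinitely differentiable" is replaced by "continuously differentiable".

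The second result is unconditional. It determines which concave smoothness classes allow the central step of [4], the computation of exponentially many bits of $\sigma_F$ in polynomial time. For example, take derivatives with modulus $2^{-(\log(1/\delta))^{\beta}}$, where $1/2\le\beta<1$. Then $O(B^{1-\beta}\log B)$ steps always suffice for $B$ bits, and a typical function needs $\Omega(B^{1-\beta})$ steps for infinitely many $B$.

Let us discuss the relation with earlier work. The closest result we know is the theorem of [4] above. Moore [8] showed that sinusoidal maps add power to real-time recognizers. Our bounds on SQ are easy consequences of the work of Allender, Bürgisser, Kjeldgaard-Pedersen, and Miltersen [1]. Section 3 combines the arithmetization of quantified formulas [10] with the known device of reading values of a polynomial from its value at a huge integer. That device is due to Mansour, Schieber, and Tiwari and to Bshouty; see [6, 7].

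Section 5 borrows three ideas. These are the weakness of generic oracles on decidable problems [3], the resisting oracles of optimization theory [9], and the replacement of generic reals by rapidly varying rational sequences, as in [5]. The difficulty here is that the values of a differentiable function cannot be chosen independently. A network can probe $f$ at points that are doubly exponentially close modulo 1 and compare the results exactly. We must give answers that fit a differentiable function, survive these comparisons under perturbation, and still have short descriptions.

## 2 Preliminaries: Models and Function Spaces

Logarithms are in base 2. A *time bound* is a time-constructible function $t(n)\ge 2n$. We write $d(x,y)$ for the distance from $x-y$ to the nearest integer. The *norm* of a polynomial is the sum of the absolute values of its coefficients.

### 2.1 Nets and Machines

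Let $\sigma_H(x)$ be 1 for $x\ge0$ and 0 otherwise. An *$f$-net* is a network (1) whose net functions are quotients of polynomials with rational coefficients, and whose activations belong to $\{\sigma,\sigma_H,f\}$. Binary input and output use data and validation lines, as in [4]. To accept a language, a net must never divide by zero or evaluate $f$ outside its domain.

An *$f$-machine* is a Turing machine with a fixed number of real registers. In one step it can load 0 or 1, copy a register, apply one of $+,-,\times,/,f$, or test whether a register is nonnegative. We assume that $f$ is defined at some rational point $a$.

**Lemma 2.1** Time on $f$-nets and on $f$-machines is polynomially related. If a machine only tests numbers of absolute value at least 1, the simulating net does not need $\sigma_H$.

*Proof.* A machine performs one step of a fixed net in constant time.

For the converse, the tapes and finite control are simulated as in [11], with 0/1 neurons signalling the current instruction. A register is stored as a quotient $u/v$ with $u,v\in[-1,1]$ and $v\ne0$. A signed number $u$ is stored as $\sigma(u)$ and $\sigma(-u)$. Sums and differences, products, and quotients are represented by

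$$\big((uv'\pm u'v)/2,\ vv'/2\big),\qquad (uu',\,vv'),\qquad (uv',\,vu').$$

Multiplication by the control bits selects the update to be made.

Let $c$ be the control bit of an $f$-instruction. A neuron computes

$$y=f\Big(a+\frac{c\,(u-av)}{cv+1-c}\Big),$$

which is $f(u/v)$ if $c=1$ and $f(a)$ if $c=0$. The result is stored as $(y/(1+y^2),\,1/(1+y^2))$. A test is $\sigma_H(uv)$. If $|u/v|\ge1$ at every test, we use $\sigma(cu/(cv+1-c))$ instead, where $c$ is the control bit of the test. ∎

### 2.2 Counting Classes

The counting hierarchy CH is the union of $\mathrm{PP},\mathrm{PP}^{\mathrm{PP}},\dots$, and is contained in PSPACE. If the two are equal, the hierarchy collapses.

A *straight-line program* builds an integer from 1 using $+,-,\times$. The problem PosSLP asks whether this integer is positive. The problem BitSLP asks for its $i$th bit, with $i$ given in binary.

**Theorem 2.2** [1] PosSLP reduces to BitSLP in polynomial time, and BitSLP is in CH.

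### 2.3 Degrees of Smoothness

A *gain function* is a concave, nondecreasing function $b:[0,\infty)\to[0,\infty)$, not identically zero, with $b(s)\le s/2$. Its *modulus* is

$$\omega(\delta)=2^{-b(\log(1/\delta))},\qquad 0<\delta\le1.$$

Thus $b(s)$ counts the bits of a derivative that stay fixed over a distance $2^{-s}$. The function $\omega$ is nondecreasing, and $\sqrt\delta\le\omega(\delta)\le1$. By concavity, $b(s)/s$ and $\omega(\delta)/\delta$ are nonincreasing.

For a continuously differentiable function $u$ of period 1, put

$$\|u\|=\sup|u|+\sup|u'|+\sup_{0<|x-y|\le1}\frac{|u'(x)-u'(y)|}{\omega(|x-y|)}.$$

Let $\mathcal X_b$ be the closure of the trigonometric polynomials of period 1 in this norm. It is a Banach space containing all $C^\infty$ functions of period 1. The trigonometric polynomials with rational coefficients are dense in it. There are three examples to keep in mind:

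- If $b$ is bounded, $\mathcal X_b$ is the space of all $C^1$ functions of period 1, with its usual topology.
- If $b(s)=\min(s/2,\,k\log(1+s))$, derivatives have modulus $O(\log^{-k}(1/\delta))$.
- If $b(s)=\alpha s$ with $0<\alpha\le1/2$, derivatives are Hölder continuous.

A property holds for *typical* $f\in\mathcal X_b$ if it fails only on a countable union of nowhere dense sets. By Baire's theorem, the functions with such a property are dense.

## 3 Hölder Derivatives Suffice

**Definition 3.1** A rational number $a$ is a *regular point* of $f$ if $f$ is defined near $a$ and, for some $\lambda\ne0$ and $\alpha>0$,

$$f(a+h)=f(a)+\lambda h+O(|h|^{1+\alpha})\qquad\text{as }h\to0.$$

If $f$ has a Hölder continuous derivative on an interval and is not constant there, then it has a regular point. This covers every weakly invertible function, as well as the sine and the triangle wave.

**Theorem 3.2** Let $f$ be periodic with a regular point, and let $t$ be a time bound. Every language decidable in space $t$ is accepted in time $t^{O(1)}$ by an $f$-net without threshold neurons.

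The proof never inverts $f$. It only needs to reduce modulo 1 numbers that are already very close to an integer. We may assume that $\alpha\le1/3$.

**Lemma 3.3** For $f$ as in the theorem, there are constants $C,\eta_0>0$ and an $f$-machine without tests that has the following property. Let $M=2^{2^k}$ with $k$ sufficiently large. Let $X=m+\delta$, where

$$m\in\mathbb Z,\qquad |X|\le M,\qquad |\delta|\le\eta,\qquad 1/M\le\eta\le\eta_0.$$

Given $1^k$ and $X$, the machine computes in $O(k)$ steps a number within $C\eta^{1+\alpha}$ of $\delta$.

*Proof.* The difference quotient of $f$ at $a$ with step $M^{-\lceil1/\alpha\rceil}$ is a number $\tilde\lambda=\lambda+O(1/M)$.

Let $T$ be a period of $f$. Starting from a fixed rational close to $T$, iterate

$$z^+:=z-\frac{f(a+z)-f(a)}{\tilde\lambda}.$$

If $z=T+e$, the new error is $O(|e|/M+|e|^{1+\alpha})$. So the errors do not increase, provided the starting point is close enough and $M$ is large. While $|e|\ge M^{-3}$ we have $1/M\le|e|^\alpha$, and the new error is at most $|e|^{1+\alpha/2}$. After $O(k)$ iterations we obtain $\tilde T$ with $|\tilde T-T|\le M^{-3}$.

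Now $\tilde TX=Tm+T\delta+O(M^{-2})$. Since $1/M\le\eta$, periodicity gives

$$\frac{f(a+\tilde TX)-f(a)}{\tilde\lambda\,\tilde T}=\delta+O(\eta^{1+\alpha}).\qquad∎$$

*Proof of Theorem 3.2.* By the standard reduction, it suffices to decide in polynomial time a formula $Q_1z_1\cdots Q_nz_n\,\varphi$, where $\varphi$ is a conjunction of $m\ge1$ clauses of three literals.

Replace each literal by $z_i$ or $1-z_i$, each clause by the sum of its literals, and $\varphi$ by the product $A_n$ of its clauses. Let $A_{i-1}$ be the sum of $A_i|_{z_i=0}$ and $A_i|_{z_i=1}$ if $Q_i=\exists$, and their product if $Q_i=\forall$. Then $A_0$ is a nonnegative integer, positive exactly when the formula is true.

Let $E$ be the least power of two above $3m2^n$ and above a sufficiently large constant. Every $A_i$ has degree at most $E$ and norm at most $2^E$. Put

$$Z_0=2^E,\qquad Z_i=Z_{i-1}^{E^2},\qquad M=Z_{n+1},\qquad V_i=A_i(Z_1,\dots,Z_i).$$

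Each $Z_i$ can be recomputed by polynomially many squarings whenever it is needed. Hence $V_n$ can be computed exactly with a fixed number of registers.

For $i=n,\dots,0$ we compute $\tilde V_i$ with $|\tilde V_i-V_i|\le1/Z_i$. Suppose that $\tilde V_i$ is known and $i\ge1$. For $c\in\{0,1\}$ let $u_c=A_i(Z_1,\dots,Z_{i-1},c)$. Then

$$|u_c|\le U:=Z_{i-1}^{E+1},\qquad V_i\equiv u_c\pmod{Z_i-c}.$$

So $\tilde V_i/(Z_i-c)$ is an integer plus $(u_c+\tilde V_i-V_i)/(Z_i-c)$. Apply Lemma 3.3 with $\eta=4U/Z_i$, and multiply the result by $Z_i-c$. This gives $u_c$ with error at most

$$1/Z_i+CZ_i\,\eta^{1+\alpha}\le(1+16C)\,U^2Z_i^{-\alpha}\le1.$$

Let $\tilde V_{i-1}$ be the sum or the product of the two approximations, according to $Q_i$. Its error is at most

$$3(1+16C)\,U^3Z_i^{-\alpha}=3(1+16C)\,Z_{i-1}^{\,3E+3-\alpha E^2}\le1/Z_{i-1}.$$

Finally, test the sign of $4\tilde V_0-2$. This is the only test, and the number tested has absolute value at least 1. Lemma 2.1 completes the proof. ∎

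## 4 The Square Wave

Define

$$\sigma_S(x)=\begin{cases}1&\text{if }\sigma_F(x)<1/2,\\0&\text{otherwise,}\end{cases}$$

and let SQ be the class of languages accepted by $\sigma_S$-nets in polynomial time.

**Lemma 4.1**

1. A $\sigma_S$-machine can decide in constant time whether $x$ is an integer, and can compare $\sigma_F(x)$ with a given real $q$.
2. If $f$ is nonconstant, continuously differentiable, and of period 1, then an $f$-machine computes $\sigma_S$ exactly in constant time.

*Proof.* (1) The number $x$ is an integer if and only if $\sigma_S(x)=\sigma_S(-x)=1$. Applied to $x-q$, this tests whether $\sigma_F(x)=q$ for $0\le q<1$. For $0\le q\le1/2$, we have $\sigma_F(x)<q$ if and only if $\sigma_S(x)=1$ and $\sigma_S(x-q)=0$. For $1/2<q\le1$, replace "and" by "or". Other values of $q$ are trivial.

(2) After a rational change of scale, 1 is the least period of $f$. Choose rationals $a$ and $0<\eta<1/16$ such that $f$ is strictly monotone on $[a-2\eta,a+2\eta]$. By compactness and uniform continuity, there are $N$ and a rational $\varepsilon>0$ such that

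$$d(x,x')\ge\eta\quad\Longrightarrow\quad\max_{0\le i<N}|f(x+i/N)-f(x'+i/N)|>3\varepsilon.$$

For each $x'$ in a fine finite grid, the machine stores rational $\varepsilon$-approximations to the values $f(x'+i/N)$. Given $x$, it finds an $x'$ whose stored values are all within $2\varepsilon$ of the values $f(x+i/N)$. Such an $x'$ exists if the grid is fine enough, and it satisfies $d(x,x')<\eta$.

If $d(x',c)\ge\eta$ for both $c=0$ and $c=1/2$, then $\sigma_S(x)=\sigma_S(x')$. Otherwise $x\equiv c+h\pmod1$ for a known $c$ and some $|h|<2\eta$. The sign of $h$, and hence $\sigma_S(x)$, is read from $f(a+x-c)-f(a)$. ∎

**Theorem 4.2** $\mathrm P^{\#\mathrm P}\subseteq\mathrm{SQ}\subseteq\mathrm P^{\mathrm{BitSLP}}\subseteq\mathrm{CH}$.

*Proof.* The first inclusion follows the hardness proof for BitSLP in [1]. The permanent of a 0/1 matrix $(a_{ij})$ of order $n$ is #P-complete [12]. It is the coefficient of $Y^{2^n-1}$ in $\prod_i\sum_ja_{ij}Y^{2^{j-1}}$. It therefore appears as a block of bits in the value $V$ of this polynomial at $Y=2^{n^2}$. A fixed number of registers suffices to compute $V$, and its $k$th bit is $1-\sigma_S(V/2^{k+1})$.

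For the second inclusion, represent each register of a $\sigma_S$-machine as $U/V$, where $U$ and $V>0$ are given by straight-line programs. Tests are PosSLP queries. Each result of $\sigma_S$ enters the programs as a constant 0 or 1, so it remains to find the parity of $\lfloor2U/V\rfloor$.

Adding $U^2V$ to $U$, we may assume that $U\ge0$. Find by binary search the $l$ with $2^{l-1}\le V<2^l$, and put $z=1-V2^{-l}\in(0,1/2]$. Then

$$\Big(2U+\frac12\Big)\,2^{-l}\prod_{i=0}^{k-1}\big(1+z^{2^i}\big)=\frac{2U+1/2}{V}\,\big(1-z^{2^k}\big).$$

For a polynomially large $k$, this lies in $[2U/V,(2U+1)/V)$, so its integer part is $\lfloor2U/V\rfloor$. The left side is the value of a short straight-line program divided by a known power of two. One BitSLP query gives the parity.

The last inclusion follows from Theorem 2.2. ∎

Notes:

1. Rational weights are the natural setting for our question. The binary digits of a real weight $w$ can list an arbitrary language, and $\sigma_S(2^{i-1}w)$ reads the $i$th digit in $O(\log i)$ steps. With unrestricted weights, every function in Lemma 4.1(2) therefore gives all languages in polynomial time.

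2. We keep division because it supplies large arguments to the periodic neuron. With polynomial net functions and activations $\sigma,\sigma_H,\sigma_F$, all states lie in $[0,1]$, so all arguments are bounded. Then $\sigma_F$ can be evaluated with a fixed number of comparisons, and rational nets stay within $\mathrm P^{\mathrm{PosSLP}}$ in polynomial time. Hence the removal of division in [4, Corollary 5.7], read literally, would imply $\mathrm{PSPACE}=\mathrm{CH}$. We do not use that statement.

## 5 Typical Differentiable Functions

We now show that the simulation in Lemma 4.1(2) is typically the best possible.

**Theorem 5.1** Let $b$ be a gain function with $b(s)=O((\log s)^\kappa)$ as $s\to\infty$, for some constant $\kappa$. A typical $f\in\mathcal X_b$ has the following property. For every time bound $t$, each decidable language accepted by an $f$-net in time $t$ is accepted by a $\sigma_S$-net in time $t^{O(1)}$.

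In particular, the decidable languages accepted by $f$-nets in polynomial time are exactly those in SQ. They do not include all of PSPACE unless $\mathrm{PSPACE}=\mathrm{CH}$.

Some hypothesis is unavoidable in the last sentence, since $\mathrm{SQ}=\mathrm{PSPACE}$ if $\mathrm P^{\#\mathrm P}=\mathrm{PSPACE}$.

Invertibility does not help. Take $f$ as in the theorem, and a closed interval $J\subset(0,1)$ with rational endpoints on which $f'\ne0$. Let $\tilde f$ equal $f$ on $J+\mathbb Z$, and equal an integer larger than $\max f$ elsewhere. Then $\tilde f$ satisfies the definition of weak invertibility with $C^1$ in place of $C^\infty$. By Lemma 4.1, an $f$-machine evaluates $\tilde f$ in constant time, so the same upper bound applies to $\tilde f$.

For the second theorem we define the *reduction problem*. A machine receives $2^{-B}$ and a real $X\in[0,2^B]$ in two registers, where $B\ge2$ is an integer. It must halt with a number within $2^{-B}$ of $\sigma_F(X)$ in a designated register. Time is measured in terms of $B$, in the worst case over $X$.

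**Theorem 5.2** Let $b$ be any gain function.

1. For every nonconstant $f\in\mathcal X_b$, some $f$-machine solves the reduction problem in time $O(B\log B/b(B))$.
2. Let $I$ be an infinite set of positive integers. For typical $f\in\mathcal X_b$, every $f$-machine solving the reduction problem takes time at least
$$\frac{c_0\,B}{b(B)+\sqrt B}$$
for infinitely many $B\in I$. Here $c_0>0$ is an absolute constant.

The bounds agree up to a factor $O(\log B)$ when $b(B)\ge\sqrt B$. If $B/b(B)$ is not bounded by a power of $\log B$, we can choose $I$ along which it outgrows every such power. This gives the threshold.

**Corollary 5.3** For a gain function $b$, the following are equivalent:

1. For every nonconstant $f\in\mathcal X_b$, some $f$-machine solves the reduction problem in time $(\log B)^{O(1)}$.
2. $b(B)\ge B/(\log B)^{O(1)}$ as $B\to\infty$.

Both lower bounds follow one plan. Suppose that a machine works for a set of functions that is dense near some smooth function $g$. We run it with invented values of $f$, close to those of $g$ but carrying little information. We then show that the machine must still give the right answer.

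### 5.1 Mock Runs

Fix a machine $\mathcal M$, an input, a number $\tau\ge1$, and a trigonometric polynomial $g$ with rational coefficients. Implied constants may depend on $g$ and $b$, unless they are called absolute.

A *mock run* executes $\mathcal M$ for $\tau$ steps, or until it halts or divides by zero, with answers to the $f$-instructions supplied by us. An argument congruent modulo 1 to an earlier one receives the earlier answer. The other arguments $x_1,x_2,\dots$ are called *new*, and receive answers $y_1,y_2,\dots$.

For $j\ge2$, define the integer $\ell_j\ge0$ by

$$2^{-\ell_j-1}\le\min_{i<j}d(x_j,x_i)<2^{-\ell_j}.$$

The *parent* of $j$ is the first $k<j$ with $d(x_j,x_k)<2^{-\ell_j}$. From now on, $k$ denotes the parent of $j$. Write

$$x_j=x_k+m_j+\delta_j,\qquad m_j\in\mathbb Z,\quad-1/2\le\delta_j<1/2.$$

Put $e_j=y_j-g(x_j)$. The run is *$\eta$-faithful* if there are real numbers $s_j$ such that $|e_1|,|s_1|\le\eta$ and, for $j\ge2$,

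$$|s_j-s_k|\le\eta\,\omega(|\delta_j|),\qquad|e_j-e_k-s_k\delta_j|\le\eta\,|\delta_j|\,\omega(|\delta_j|). \tag{2}$$

Next replace each answer $y_j$ by a variable $Y_j$, treating real inputs as constants. The usual rules for fractions, without cancellation, assign to every register content a formal fraction $P(Y)/Q(Y)$ with $Q(y)\ne0$. They do the same for the difference of two contents, possibly held at different times. The run is *free* if, whenever such a content or difference equals an integer $m$, we have $P=mQ$ as polynomials.

**Lemma 5.4** There is an absolute constant $\Lambda\ge2$ with the following property. Let $S\subseteq\mathcal X_b$ be dense in the ball of radius $\varepsilon$ about $g$. Suppose that a mock run is free and $\eta$-faithful, with $\Lambda^\tau\eta<\varepsilon$.

Then there is a sequence $f_\nu\in S$ with which $\mathcal M$ executes the instructions of the mock run, and the register contents converge to those of the mock run. If the mock run divides by zero, so do these runs.

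*Proof.* We first build a smooth periodic function $u$ with $u(x_j)=e_j$ and $u'(x_j)=s_j$ for all $j$. If there are no arguments, take $u=0$. Otherwise begin with $e_1+s_1\sin(2\pi(x-x_1))/(2\pi)$, whose norm is at most an absolute constant times $\eta$.

Suppose that $u$ fits the data before $j$, and put $h=|\delta_j|$. The discrepancies $q_0=e_j-u(x_j)$ and $q_1=s_j-u'(x_j)$ satisfy, by (2),

$$|q_0|\le(\eta+\|u\|)\,h\,\omega(h),\qquad|q_1|\le(\eta+\|u\|)\,\omega(h).$$

Fix smooth functions $\psi_0,\psi_1$ supported in $[-1/4,1/4]$, whose value and derivative at 0 are $(1,0)$ and $(0,1)$, respectively. Add to $u$ the periodic extension $v$ of

$$q_0\,\psi_0\Big(\frac{x-x_j}{h}\Big)+q_1h\,\psi_1\Big(\frac{x-x_j}{h}\Big).$$

This fits the data at $x_j$. Earlier points are farther than $h/2$ from $x_j$ modulo 1, so they are unaffected.

Let $K$ be a suitable absolute constant times $\eta+\|u\|$. Then $|v|,|v'|\le K\omega(h)$ and $|v''|\le K\omega(h)/h$. Consequently, for $0<|x-y|\le1$,

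$$|v'(x)-v'(y)|\le2K\omega(h)\min(1,|x-y|/h)\le2K\omega(|x-y|).$$

Thus each point multiplies $\eta+\|u\|$ by at most an absolute constant. At the end, $\|u\|\le\Lambda^\tau\eta<\varepsilon$.

The mock run is the true run of $\mathcal M$ with the function $g+u$. Choose $f_\nu\in S$ converging to $g+u$. We show by induction on the steps that, for large $\nu$, the run with $f_\nu$ follows the same instructions and has contents $P(y^\nu)/Q(y^\nu)$, with the same formal fractions and with $y^\nu\to y$.

A nonzero number keeps its sign for large $\nu$. A zero content has $P=0$ by freeness, so it remains zero. This handles tests and arithmetic. If an argument differs from an earlier $x_i$ by an integer, freeness preserves that difference, and periodicity gives the answer $y_i^\nu$. At a new argument, define $y_j^\nu=f_\nu(x_j^\nu)$. This tends to $y_j$ by uniform convergence. ∎

### 5.2 Simulation by the Square Wave

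*Proof of Theorem 5.1.* Fix a machine $\mathcal M$, a time bound $t$, and a decidable language $L$. Let $S$ be the set of $f\in\mathcal X_b$ with which $\mathcal M$ accepts $L$ in time $t$. We prove that, if $S$ is dense in some ball, then a $\sigma_S$-machine accepts $L$ in time $t^{O(1)}$.

There are countably many triples $(\mathcal M,t,L)$, so this gives the first assertion. The others follow from Lemma 4.1 and Theorem 4.2, since a typical $f$ is nonconstant.

We may assume that the ball has radius $\varepsilon$ and center $g$ as in Section 5.1, and that $\kappa$ is a positive integer. Consider an input of length $n$, and let $\tau=t(n)$. Short inputs are handled by a table, so we assume that $\tau$ is large. Put

$$\Delta=2^{\tau+1},\qquad K_j=\Delta^{6j},\qquad\theta_j=(2/3)^{K_j},\qquad p=\tau^{2\kappa+1}.$$

Our answers are $y_j=\rho_j+\theta_j$. The number $\rho_1$ is a multiple of $2^{-p}$ within $O(2^{-p})$ of $g(x_1)$. For $j\ge2$,

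$$\rho_j=y_k+\mu_j2^{-p-\ell_j},\qquad\mu_j=2^{p+\ell_j}\big(g(x_j)-g(x_k)\big)+O(1),\qquad\mu_j\in\mathbb Z. \tag{3}$$

Note that $|\mu_j|=O(2^p)$. In words, we reveal only the leading $p$ bits of the increment of $g$. The terms $\theta_j$ serve to make the run free. Claims 1 and 2 hold for any choice of the roundings, and for every initial part of the run.

By induction on the steps, the formal numerators and denominators, including those of differences, are integer polynomials of degree at most $\Delta$ and norm at most $2^\Delta$. The *height* of a rational $u/v$ in lowest terms is $\log\max(|u|,|v|)$.

**Claim 1.** The height of $\rho_j$ is at most $\Delta^3K_{j-1}$, and that of $y_j$ is at most $2K_j$. For $j\ge2$, we have $|\delta_j|\ge2^{-\Delta^2K_{j-1}}$.

Assume the claim for earlier indices. If $j\ge2$, write $x_j-x_k=P(y)/Q(y)$, and multiply both terms by the $\Delta$th powers of the denominators of $y_1,\dots,y_{j-1}$. The resulting integers have absolute value at most

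$$2^{\Delta+2\tau\Delta K_{j-1}}\le2^{\Delta^2K_{j-1}}.$$

Since $\delta_j\ne0$, this gives the bound on $|\delta_j|$, and also $\ell_j\le\Delta^2K_{j-1}$. Taking $\ell_1=0$, the height of $\rho_j$ is in all cases at most

$$2K_{j-1}+p+\ell_j+O(1)\le\Delta^3K_{j-1}.$$

The height of $y_j$ is at most $\Delta^3K_{j-1}+K_j\log3+1\le2K_j$. This proves the claim.

It follows that $\theta_j\le2^{-K_j/2}\le2^{-p}|\delta_j|$ for $j\ge2$. So (3) gives $|e_j-e_k|=O(2^{-p}|\delta_j|)$. Also $e_1=O(2^{-p})$, and

$$\omega(|\delta_j|)\ge2^{-b(K_\tau)}\ge2^{-O(\tau^{2\kappa})}.$$

Hence the run is $2^{-\tau^2}$-faithful, with all $s_j=0$.

**Claim 2.** Let $P,Q\in\mathbb Z[Y_1,\dots,Y_j]$ have degree at most $\Delta$ and norm at most $2^\Delta$. If $m$ is any integer and $P-mQ$ vanishes at $(y_1,\dots,y_j)$, then $P=mQ$.

No bound on $m$ is assumed. We first prove a statement in one variable. Let $F,G\in\mathbb Z[\Theta]$ have norm at most $2^H$, and let $\theta=(2/3)^K$ with $K\ge2H+2$. We show that $F-mG$ can vanish at $\theta$ only if it is the zero polynomial.

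Suppose otherwise, and cancel any power of $\Theta$ common to $F$ and $G$. By the rational root theorem, $2^K$ divides the constant coefficient of $F-mG$, and $3^K$ divides its leading coefficient.

- If $G(0)=0$, the constant coefficient is $F(0)$. It is nonzero and at most $2^H$ in absolute value, a contradiction.
- If $G(0)\ne0$, then $|G(\theta)|\ge1-2^H\theta\ge1/2$, so $|m|\le2^{H+1}$. Every coefficient of $F-mG$ is then smaller than $2^{2H+2}<3^K$ in absolute value, again a contradiction.

Now use induction on $j$, the case $j=0$ being trivial. In $P$ and $Q$, substitute $Y_i=y_i$ for $i<j$ and $Y_j=\rho_j+\Theta$. Multiply both by the $\Delta$th powers of the denominators of $y_1,\dots,y_{j-1},\rho_j$. By Claim 1, we obtain integer polynomials $F,G$ of norm at most

$$2^{\Delta+\tau\Delta(\Delta^3K_{j-1}+1)}\le2^H,\qquad H=\Delta^5K_{j-1}.$$

Since $K_j\ge2H+2$, we get $F=mG$. Therefore the coefficient of each power of $Y_j$ in $P-mQ$ vanishes at $(y_1,\dots,y_{j-1})$. The induction hypothesis, applied to the corresponding coefficients of $P$ and $Q$, proves the claim.

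So the run is free. Since $\Lambda^\tau2^{-\tau^2}<\varepsilon$, Lemma 5.4 shows that it halts and decides membership in $L$ correctly.

*Carrying out the run.* The $\sigma_S$-machine keeps on its tape $\rho_1$, the triples $(k,\ell_j,\mu_j)$, and the index of the answer given to each past $f$-instruction. This takes $\tau^{O(1)}$ bits.

Following the chain of parents expresses $y_j$ as a sum of at most $2\tau$ terms. Each term is computable by repeated squaring in time $\tau^{O(1)}$. An earlier argument $x_i$ is recovered by replaying $\mathcal M$ with the recorded answers. A fixed number of registers suffices for both tasks.

When $\mathcal M$ presents an argument $x$, Lemma 4.1(1) tells whether it is new. If it is the first argument, binary search gives $\sigma_F(x)$ to $p$ bits, and $\rho_1$ is computed on the tape.

For a later new argument $x_j$, observe that $d(x_j,x_i)=\sigma_F(\pm(x_j-x_i))$, where the sign is determined by $\sigma_S(x_j-x_i)$. So these distances can be compared with any number in a register. Binary search over the exponents $0,\dots,K_\tau$ finds $\ell_j$, and then $k$. Two more binary searches give $\sigma_F(x_k)$ and $2^{\ell_j}\delta_j$ within $2^{-p}$. Finally,

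$$2^{\ell_j}\big(g(x_j)-g(x_k)\big)=(2^{\ell_j}\delta_j)\int_0^1g'(x_k+v\delta_j)\,dv.$$

The integral is a bounded Lipschitz function of $(x_k,\delta_j)$, periodic in $x_k$. As $g$ is a fixed trigonometric polynomial, it can be evaluated to $p$ bits in time $p^{O(1)}$. This gives an integer $\mu_j$ satisfying (3). The whole simulation takes time $\tau^{O(1)}$. ∎

### 5.3 The Cost of the Fractional Part

*Proof of Theorem 5.2, part (1).* By Lemma 4.1, we can compare $\sigma_F(X)$ with any number in constant time. If $b$ is bounded, binary search is enough.

Otherwise choose a rational $a$ with $f'(a)\ne0$. Let $\tilde\lambda$ be the difference quotient at $a$ with step $2^{-B}$, so that $\tilde\lambda=f'(a)+O(2^{-b(B)})$. Improve an approximation $z$ to $\sigma_F(X)$ by

$$z^+:=z+\frac{f(a+X-z)-f(a)}{\tilde\lambda}.$$

Let $s_0$ be a large constant depending on $f$. If $s_0\le s\le B$ and the old error is at most $2^{-s}$, the new error is $O(2^{-s-b(s)})$, and hence at most $2^{-s-b(s)/2}$. By concavity,

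$$s+\frac{b(s)}2\ge s\Big(1+\frac{b(B)}{2B}\Big).$$

Obtain the first $s_0$ bits by binary search, and iterate until comparisons show that the error is at most $2^{-B}$. This takes $O(B\log B/b(B))$ steps. ∎

For part (2) we must also handle arguments that are far closer together than $2^{-B}$ modulo 1. At such distances we answer by an affine formula. This reveals the integer $m_j$, which could carry many bits. The next lemma shows that, for most inputs, $m_j$ comes from a short list.

**Lemma 5.5** Let $B\ge2$ be an integer and $r=2^{-B}$. Let $R$ be a real rational function whose numerator and denominator have degree at most $D$, where $D\ge1$. Then, with absolute implied constants:

1. There is a set of $O(D)$ integers, called the *candidates* of $R$, such that the $X\in[0,2^B]$ for which $R(X)$ is within $r$ of a non-candidate integer form a set of measure $O(D)$.
2. The $X\in[0,2^B]$ with $|R(X)-\sigma_F(X)|\le r$ form a set of measure $O(D)$.

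*Proof.* Cut $[0,2^B]$ at the poles of $R$ and at the isolated zeros of $R'$, $R''$, $R'\pm r$, and $R'-1/2$. There remain $O(D)$ open intervals. Let $J$ be one of them.

(1) If $|R'|\le r$ on $J$, then $R$ varies by at most 1 there. At most two integers come within $r$ of its values, and we make them candidates.

Otherwise $|R'|>r$ throughout $J$. Let $w=|(R^{-1})'|$ on $R(J)$, and $w=0$ elsewhere. Both the supremum and the integral of $w$ are at most $2^B$. As $w$ is monotone on $R(J)$, its total variation is at most $2\cdot2^B$. So the points of $J$ where $R$ is within $r$ of an integer have measure at most

$$2r\sum_{m\in\mathbb Z}\ \sup_{|v-m|\le r}w(v)\le2r\Big(\int w+\operatorname{Var}w\Big)\le6.$$

(2) If $R'\ge1/2$ on $J$, the part of $J$ where $R\in[-1,2]$ has length at most 6. Otherwise $R(X)-X$ decreases at rate at least $1/2$ throughout $J$. The set in question then meets each $J\cap[m,m+1)$ in measure at most $4r$. The total over $m$ is at most 4. ∎

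*Proof of Theorem 5.2, part (2).* Put

$$c=\frac1{6\log\Lambda},\qquad p=\big\lceil b(B)+\sqrt B\,\big\rceil,\qquad\tau=\lfloor cB/p\rfloor,\qquad r=2^{-B}.$$

Fix a machine $\mathcal M$ and an integer $B_0\ge2$. Let $S$ be the set of $f$ with which $\mathcal M$ solves the reduction problem within $\tau$ steps for every $B\in I$ with $B\ge B_0$. It suffices to show that $S$ is nowhere dense. The theorem then follows with $c_0=c/2$, by taking the union over $\mathcal M$ and $B_0$.

Suppose that $S$ is dense in the ball of radius $\varepsilon$ about $g$, and take a large $B\in I$. Since $S$ is nonempty, $\tau\ge1$. For every $X\in[0,2^B]$ we define a mock run with answers $y_j=\rho_j+\theta_j$ and auxiliary slopes $\gamma_j$:

- The numbers $\rho_1$ and $\gamma_1$ are $g(x_1)$ and $g'(x_1)$, rounded down to multiples of $2^{-p}$.
- If $\ell_j<B$, the argument is *far*. Define $\rho_j$ by (3), rounding down to obtain $\mu_j$. Let $\gamma_j$ be $g'(x_j)$ rounded down to a multiple of $2^{-p}$.
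- If $\ell_j\ge B$, the argument is *near*. Put $\rho_j=y_k+\gamma_k\delta_j$ and $\gamma_j=\gamma_k$.

This time $\theta_1,\dots,\theta_\tau$ are positive reals, algebraically independent over $\mathbb Q$, that do not depend on $X$. Choose $\theta_1\le2^{-p}$. Once the earlier $\theta_i$ are chosen, $|\delta_j|$ is a positive measurable function of $X$ wherever it is defined. So we can choose $\theta_j$ such that $\theta_j\le2^{-p}\delta_j^2$, except on a set of measure at most $2^B/(4\tau)$.

Discard these exceptional sets, and the countably many $X$ algebraic over $\mathbb Q(\theta_1,\dots,\theta_\tau)$. A set of measure at least $\frac34\,2^B$ remains.

*The remaining runs are correct.* Since $\rho_j\in\mathbb Q(X,y_1,\dots,y_{j-1})$, the answers are algebraically independent over $\mathbb Q(X)$. Thus the run is free.

Put $s_j=\gamma_j-g'(x_j)$. We have $|s_j|=O(2^{-p}+\tau r)=O(2^{-p})$, because $b(B)\le B/2$. Also $e_1=O(2^{-p})$.

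For a far argument, the two left sides in (2) are $O(2^{-p})$ and $O(2^{-p}|\delta_j|)$, while $\omega(|\delta_j|)\ge2^{-b(B)}$. For a near argument,

$$s_j-s_k=g'(x_k)-g'(x_j)=O(|\delta_j|),$$

$$e_j-e_k-s_k\delta_j=\theta_j+g(x_k)+g'(x_k)\delta_j-g(x_j)=O(\delta_j^2),$$

and $|\delta_j|\le\sqrt r\,\omega(|\delta_j|)$. Hence the run is $\eta$-faithful with $\eta=O(2^{-\sqrt B})$.

As $\tau\le c\sqrt B$, we have $\Lambda^\tau\eta<\varepsilon$. By Lemma 5.4, the run halts with an output within $r$ of $\sigma_F(X)$.

*Few runs can be correct.* The *transcript* of a run lists the outcomes of its tests, together with the following data for each $f$-instruction:

- $\rho_1$ and $\gamma_1$, for the first argument;
- the index of the earlier answer, for a repeated argument;
- $k,\ell_j,\mu_j,\gamma_j$, for a far argument;
- $k$ and $m_j$, for a near argument.

An initial part of the transcript determines every register content so far as a rational function of $X$. A near answer is $y_k+\gamma_k(x_j-x_k-m_j)+\theta_j$, so one step at most triples the largest degree. All contents and their differences therefore have degree at most $D=2\cdot3^\tau$.

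Call a transcript, complete or partial, *plain* if each recorded $m_j$ is a candidate of the corresponding rational function $x_j-x_k$. A plain transcript has $O(\tau B\,2^{2p}+\tau D)$ plain extensions by one step. For large $B$ this is at most $2^{3p}$. The number $W$ of plain transcripts thus satisfies

$$W\le(\tau+1)\,2^{3p\tau}\le(\tau+1)\,2^{B/2}.$$

If the transcript of $X$ is not plain, consider its first non-candidate. There are at most $W$ choices for the preceding transcript, and at most $\tau$ for the parent. By Lemma 5.5(1), these inputs have total measure $O(W\tau D)$. By Lemma 5.5(2), the inputs with a plain transcript and a correct output have measure $O(WD)$.

Since $D=2^{O(\sqrt B)}$, both measures are $o(2^B)$. But the output is correct on a set of measure at least $\frac34\,2^B$. This contradiction shows that $S$ is nowhere dense. ∎

## 6 Conclusions

For networks with division and rational weights, periodicity and smoothness make different contributions. The square wave lets a network read any one digit of a very long number, and this already gives the power of counting. A tangent with Hölder error lets it move an exponentially long block of digits at once, and this gives PSPACE. On decidable languages, a typical continuously differentiable function of period 1 gives only the first ability.

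Corollary 5.3 locates the boundary exactly for the computation of fractional parts. For language recognition a gap remains between Theorem 5.1 and the positive results. For instance, we do not know the power of a typical function with gain $b(s)$ of order $\sqrt s$. Theorem 5.2 rules out a fast simulation of $\sigma_F$ in that case, but a network might reach PSPACE by another route.
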